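# Exact, dimension-free sampling and discarding laws for scenario programs with one support scenario per constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding scenarios lowers the cost of a scenario program, but the standard guarantee for the best choice of discards deteriorates with the number of variables. We study convex programs with several uncertain constraints, each with a compact parameter set and a free additive term. The programs must be feasible, with bounded sublevel sets, for every value of that term. Each constraint has an independent sample and a fixed quota of discards. Suppose that the convex scenario programs have unique solutions and never have two support scenarios in the same constraint. We prove that optimal discarding then does not overfit, for any distribution and any quotas. The training residuals, on the probability scale, are independent and uniform. The solution is exactly the chance-constrained optimum at independent Beta-distributed violation levels, whose parameters do not involve the dimension. Given uniqueness, the support condition is also necessary. It holds for Bellman-type programs and for an open set of linear programs. Under the same conditions, if the constraints share one sample, the joint violation obeys a bound with no combinatorial factor, for arbitrary quotas.

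## 1. Introduction

A decision fitted to data usually looks safer on those data than it is. The scenario approach measures this optimism for convex programs with sampled constraints (Calafiore and Campi (2005); Campi and Garatti (2008)). Its guarantees need no knowledge of the distribution, and they charge one sample for each decision variable.

In practice, some scenarios are discarded to improve the cost. Campi and Garatti (2011) and Calafiore (2010) cover any rule whose discarded scenarios are violated by the final solution. Their bound includes optimal discarding, but it has a combinatorial factor that grows quickly with the dimension. Cannon (2018) obtains tight bounds by selecting scenarios at random instead of by cost. Calafiore (2026b) treats optimal discarding through the size of a determining subsample, which can reach $d(r+1)$ for $r$ discards in dimension $d$.

Romao et al. (2023) eliminate the combinatorial factor by removing whole support sets in a cascade, so that $r$ is a multiple of $d$. Romao et al. (2021) reach an arbitrary $r$, with an exact formula, under a violation assumption. This assumption requires a support scenario to be violated by every solution computed from the remaining scenarios. They leave open how many programs satisfy it. We address the question behind theirs: which programs admit an exact violation law for any number of discards, even when the discards are chosen optimally?

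We consider several constraints, each with its own sample, as in Schildbach et al. (2013). Their bounds replace $d$ by the support rank of a constraint, which is still $d$ when the constraint depends on all directions. Without discarding, sharper counts of support scenarios can be used (Zhang et al. (2015)), and Garatti et al. (2026) give bounds based on observed counts. These counts do not generally control optimal discarding, because discarding in one constraint makes the problem seen by the others non-convex.

Our results hold under the regularity conditions of Assumption 1. The first three also assume unique solutions and at most one support scenario per constraint (Assumption 2).

- Optimal discarding with fixed quotas has no spurious local minima. A cascade of convex programs finds its solution (Proposition 1 and Remark 2).
- With independent samples, we find the exact law of the solution, of its cost and of its training residuals on the probability scale. Each constraint obeys the bound of a one-variable problem, whatever the dimension and the coupling (Theorem 3 and Corollary 4).
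- With a common sample, the joint violation obeys the bound of Romao et al. (2021) for arbitrary quotas, without their violation assumption (Theorem 5).
- Among programs with unique solutions, the support condition is necessary for the one-variable bound to hold for all distributions (Theorem 6). Allowing two support scenarios can make the required sample size linear in $d$ (Proposition 4).

Several ideas have precedents. Uniqueness of a solution with prescribed ranks is known for cuts of well-separated sets (Bárány et al. (2008); Steiger and Zhao (2010)) and for unique sink orientations of grids (Gärtner et al. (2008)). Reducing the influence of one sample to a scalar resembles the leave-one-out argument of Agarwal et al. (2020) for Markov decision processes. Exact laws for all order statistics of a fitted solution are known for the cost layers of min-max programs (Carè et al. (2015)), with a dimension-dependent shift. Related exact laws appear in Calafiore (2026a) for compression schemes and in Xu (2026) for optimal assignment.

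Section 2 sets out the programs and assumptions. Section 3 contains the results, and Section 4 discusses their limits. Two longer proofs are in the appendices.

## 2. Problem statement

Let $\mathcal X\subset\mathbb R^d$ be closed and convex, and let $c\in\mathbb R^d$. For $j=1,\dots,n$, let $\mathcal A_j$ be a non-empty compact metric space. Let $\phi_j:\mathbb R^d\times\mathcal A_j\to\mathbb R$ be continuous, and convex in its first argument. A scenario of constraint $j$ is a pair $\delta=(a,b)\in\Delta_j=\mathcal A_j\times\mathbb R$, with residual

$$g_j(x,\delta)=\phi_j(x,a)-b .$$

Let $\mathbb P_j$ be any Borel probability measure on $\Delta_j$; atoms and dependence between $a$ and $b$ are allowed. Write $V_j(x)=\mathbb P_j\{\delta:g_j(x,\delta)>0\}$. For levels $\epsilon\in(0,1)^n$, the chance-constrained problem is

$$\underset{x\in\mathcal X}{\text{minimise}}\quad c^\top x\qquad\text{subject to}\quad V_j(x)\le\epsilon_j,\quad j=1,\dots,n. \tag{1}$$

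For finite non-empty sets $S_j\subset\Delta_j$, the convex scenario program is

$$\underset{x\in\mathcal X}{\text{minimise}}\quad c^\top x\qquad\text{subject to}\quad g_j(x,\delta)\le0,\quad\delta\in S_j,\quad j=1,\dots,n. \tag{2}$$

We call (2) a *selection program* when each $S_j$ has one element.

Now draw $m_j$ i.i.d. scenarios $\delta_{j,1},\dots,\delta_{j,m_j}$ from $\mathbb P_j$. Except in Section 3.2, the samples of different constraints are independent. Fix integer quotas $0\le r_j<m_j$. Optimal discarding is the non-convex program

$$\underset{x\in\mathcal X}{\text{minimise}}\quad c^\top x\qquad\text{subject to}\quad \#\{i:g_j(x,\delta_{j,i})>0\}\le r_j,\quad j=1,\dots,n. \tag{3}$$

It makes the cheapest choice of $r_j$ scenarios to remove from each sample. We denote its solution by $\hat x$, and that of (1) by $x^{\rm cc}(\epsilon)$.

**Definition 1 (Support scenario)** *A scenario is of support for (2) if deleting it lowers the optimal value.*

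**Assumption 1** *For every $t\in\mathbb R$:*

*a) some $x\in\mathcal X$ satisfies $\phi_j(x,a)\le t$ for all $j$ and all $a\in\mathcal A_j$;*

*b) the set $\{x\in\mathcal X: c^\top x\le t,\ \min_a\phi_j(x,a)\le t\text{ for all }j\}$ is bounded.*

This makes the programs solvable whatever the additive terms are. The structural condition is the following.

**Assumption 2** *For all finite non-empty sets $S_j\subset\Delta_j$, program (2) has a unique solution, and no $S_j$ contains two support scenarios.*

Assumption 2 concerns only convex programs, and involves neither discarding nor the distributions. Section 3.3 gives a simple test for it.

Let

$$\Phi(m,k,\epsilon)=\sum_{i=0}^{k-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}$$

be the probability that a $\mathrm{Beta}(k,m-k+1)$ variable exceeds $\epsilon$. For one constraint, $m$ scenarios and $r$ violated discards, Campi and Garatti (2011) bound the probability that the violation exceeds $\epsilon$ by

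$$\binom{r+d-1}{r}\Phi(m,r+d,\epsilon). \tag{4}$$

For their cascade, Romao et al. (2021, Theorem 7) obtain exactly $\Phi(m,r+d,\epsilon)$ on fully-supported programs that satisfy their violation assumption. We use these two results only for comparison.

## 3. Main results

A planar example shows the mechanism. Minimise $x_2$ subject to two constraints of the form $x_2\ge ax_1-b$, with $a\in[-2,-1]$ in the first and $a\in[1,2]$ in the second. Lines of the same constraint cross, so the scenarios have no fixed ranking. Discarding one support line can also change the other, which the violation assumption of Romao et al. (2021) excludes.

However, once the second sample is fixed, the boundary of the region it allows is an increasing curve. Each line of the first constraint meets this curve once, so the first sample is ranked by the height of the crossing. We show that such a ranking exists in every dimension under Assumption 2. We then use it to replace the samples by their distributions, one constraint at a time.

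### 3.1. The exact law under Assumption 2

Define

$$\rho_j(x,y)=\max_{a\in\mathcal A_j}\,[\phi_j(y,a)-\phi_j(x,a)].$$

Let $\mathcal H_j$ be the set of functions $h:\mathbb R^d\to\mathbb R$ such that $h(y)-h(x)\le\rho_j(x,y)$ for all $x,y$. These functions are continuous but need not be convex. The set $\mathcal H_j$ contains every $g_j(\cdot,\delta)$ and is closed under finite maxima and minima. Since quantiles are monotone and commute with adding constants, it also contains

$$\hat q_j(x)=\text{the }(r_j+1)\text{-th largest of }g_j(x,\delta_{j,1}),\dots,g_j(x,\delta_{j,m_j}),$$

$$q_{j,u}(x)=\min\{t:\mathbb P_j\{g_j(x,\delta)>t\}\le u\},\qquad u\in(0,1).$$

For $h\in\mathcal H=\prod_j\mathcal H_j$, consider

$$\underset{x\in\mathcal X}{\text{minimise}}\quad c^\top x\qquad\text{subject to}\quad h_j(x)\le0,\quad j=1,\dots,n. \tag{5}$$

The choices $h_j=q_{j,\epsilon_j}$ and $h_j=\hat q_j$ give (1) and (3).

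**Proposition 1** *Under Assumptions 1 and 2, program (5) has exactly one local minimiser $z(h)$, and it is a global minimiser. Let $x=z(h)$, and let $h'\in\mathcal H$ satisfy $h'_j(x)\le0$ for all $j$, with equality whenever $h_j(x)=0$. Then $z(h')=x$.*

**Proof** See Appendix A. ■

In particular, $z(h')=z(h)$ whenever $h'$ and $h$ agree at the single point $z(h)$. The solutions below depend measurably on the scenarios and levels, being unique minimisers of normal integrands (Rockafellar and Wets (1998, Theorem 14.37)).

**Remark 2** Proposition 1 gives a cascade that solves (3). Retain any $m_j-r_j$ scenarios of each constraint, and solve (2) to obtain $x$. Next retain the $m_j-r_j$ scenarios with the smallest residuals at $x$, and repeat. The point $x$ remains feasible, so either the cost strictly decreases or $x$ is returned again. In the second case, the largest retained residual of each constraint agrees with $\hat q_j$ at $x$, so $x=\hat x$. The cascade therefore stops at the global optimum after finitely many stages. The iteration is the concentration step of Rousseeuw and Van Driessen (1999), which is only a heuristic in general.

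The next proposition constructs the ranking.

**Proposition 2** *Suppose Assumptions 1 and 2 hold. Fix $j$, and fix $h_k\in\mathcal H_k$ for all $k\ne j$. For $h\in\mathcal H_j$, let $z_h$ solve (5) with $h$ as its $j$-th constraint, and put $\sigma(h)=c^\top z_h+h(z_h)$. Then, for all $h,h'\in\mathcal H_j$,*

$$\operatorname{sign}\big(h'(z_h)-h(z_h)\big)=\operatorname{sign}\big(\sigma(h')-\sigma(h)\big). \tag{6}$$

*If both sides are zero, then $z_{h'}=z_h$.*

**Proof** Write $x=z_h$ and $x'=z_{h'}$. If $h'(x)=h(x)$, Proposition 1 gives $x'=x$, and hence $\sigma(h')=\sigma(h)$.

Suppose $h'(x)<h(x)$, so that $x$ is feasible for $h'$. If $x'=x$, then $\sigma(h')<\sigma(h)$. If $x'\ne x$, Proposition 1 forces $h(x)=0$, and uniqueness gives $c^\top x'<c^\top x$. Thus $\sigma(h')\le c^\top x'<\sigma(h)$.

Finally, suppose $h'(x)>h(x)$. The function $\min(h,h')$ agrees with $h$ at $x$, so its solution is $x$. If $h'(x')\le h(x')$, it would also agree with $h'$ at $x'$. This would give $x'=x$ and $h'(x)\le h(x)$, a contradiction. Hence $h(x')<h'(x')$. The previous case, with the roles exchanged, gives $\sigma(h)<\sigma(h')$. ■

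We put the training residuals on the probability scale. Let $\xi_{j,i}$ be i.i.d. uniform variables on $(0,1)$, independent of the samples, and define

$$W_{j,i}=\mathbb P_j\{\delta:g_j(\hat x,\delta)>g_j(\hat x,\delta_{j,i})\}+\xi_{j,i}\,\mathbb P_j\{\delta:g_j(\hat x,\delta)=g_j(\hat x,\delta_{j,i})\}. \tag{7}$$

The second term only breaks ties. If $\hat x$ had been fixed before sampling, these variables would be independent and uniform, by the distributional transform (Rüschendorf (2009)). The main theorem says that fitting $\hat x$ to the same samples does not change this law.

**Theorem 3** *Suppose Assumptions 1 and 2 hold and the $n$ samples are independent. For all distributions $\mathbb P_j$, sample sizes $m_j$ and quotas $0\le r_j<m_j$:*

*a) the variables $W_{j,i}$, over all $j$ and $i$, are independent and uniform on $(0,1)$;*

*b) if $U_j$ is the $(r_j+1)$-th smallest of $W_{j,1},\dots,W_{j,m_j}$, then almost surely*

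$$\hat x=x^{\rm cc}(U_1,\dots,U_n). \tag{8}$$

*In particular, the $U_j$ are independent and $U_j\sim\mathrm{Beta}(r_j+1,m_j-r_j)$.*

**Proof** *First step: one random constraint.* Fix $j$ and deterministic functions $h_k\in\mathcal H_k$ for $k\neq j$. We drop the index $j$. In this step, $\hat x$ means $z_{\hat q}$, and $W_i$ and $U$ are defined from it.

Let $x_\delta=z_{g(\cdot,\delta)}$ and $s(\delta)=\sigma(g(\cdot,\delta))$. For $\omega=(\delta,\xi)$ and a measurable real function $\psi$ of the scenario, put

$$T_\psi(\omega)=\mathbb P\{\psi>\psi(\delta)\}+\xi\,\mathbb P\{\psi=\psi(\delta)\}.$$

This is uniform when $\omega$ is random. Write $T=T_s$ and $T^{\bar\delta}=T_{g(x_{\bar\delta},\cdot)}$.

Fix $\bar\omega=(\bar\delta,\bar\xi)$. By (6), the differences $s(\delta)-s(\bar\delta)$ and $g(x_{\bar\delta},\delta)-g(x_{\bar\delta},\bar\delta)$ have the same sign. Consequently,

$$T^{\bar\delta}(\bar\omega)=T(\bar\omega),\qquad T^{\bar\delta}(\omega)<T(\bar\omega)\iff T(\omega)<T(\bar\omega)\quad\text{for almost every }\omega. \tag{9}$$

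Indeed, if $s(\delta)>s(\bar\delta)$, both $T(\omega)$ and $T^{\bar\delta}(\omega)$ are at most $T(\bar\omega)$. If $s(\delta)<s(\bar\delta)$, both are at least $T(\bar\omega)$. If $s(\delta)=s(\bar\delta)$, they coincide. Each of them equals $T(\bar\omega)$ with probability zero.

The values $T(\omega_i)$ are almost surely distinct. Let $i^\star$ index the $(r+1)$-th smallest, and write $\delta^\star=\delta_{i^\star}$. Then $s(\delta^\star)$ is the $(r+1)$-th largest sampled score. By (6), $\hat q$ and $g(\cdot,\delta^\star)$ agree at $x_{\delta^\star}$. Proposition 1 gives $\hat x=x_{\delta^\star}$, so $W_i=T^{\delta^\star}(\omega_i)$ for every $i$.

Fix an index $l$ and a set $L$ of $r$ other indices. Let $E_{l,L}\subset(0,1)^m$ consist of the vectors with distinct entries whose entries smaller than the $l$-th are exactly those in $L$. Consider the vector

$$Y^l=\big(T^{\delta_l}(\omega_1),\dots,T^{\delta_l}(\omega_m)\big).$$

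Its $l$-th entry is $T(\omega_l)$, which is uniform. Given $\omega_l$, its other entries are independent and uniform. Hence $Y^l$ is uniform on the cube.

By (9), the events $\{(T(\omega_i))_i\in E_{l,L}\}$ and $\{Y^l\in E_{l,L}\}$ agree almost surely, and $W=Y^l$ on them. For bounded measurable $F$, it follows that

$$\mathbb E F(W)=\sum_{l,L}\mathbb E\big[F(Y^l)\mathbf 1\{Y^l\in E_{l,L}\}\big]=\sum_{l,L}\int_{E_{l,L}}F=\int_{(0,1)^m}F .$$

Thus $W$ is uniform on the cube, and $U=T(\omega_{i^\star})$.

For $u\in(0,1)$, the definition of $q_u$ gives, at every $x$,

$$\mathbb P\{g(x,\delta)>q_u(x)\}\le u\le\mathbb P\{g(x,\delta)\ge q_u(x)\}.$$

Take $x=z_{q_u}$ and apply (6). We find that $t=\sigma(q_u)$ satisfies

$$\mathbb P\{s>t\}\le u\le\mathbb P\{s\ge t\}. \tag{10}$$

For all but countably many $u$, (10) has only one solution $t$. When $u=U$, the value $t=s(\delta^\star)$ is a solution. Since $U$ has a density, $\sigma(q_U)=s(\delta^\star)$ almost surely. Proposition 2 now gives $z_{q_U}=x_{\delta^\star}=\hat x$.

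*Second step: all constraints.* Return to the solution $\hat x$ of (3). Let $\Omega_j=(\delta_{j,i},\xi_{j,i})_i$ and $W_j=(W_{j,i})_i$. We prove by induction on $j=0,\dots,n$ that:

- $\hat x=z(q_{1,U_1},\dots,q_{j,U_j},\hat q_{j+1},\dots,\hat q_n)$ almost surely;
- $W_1,\dots,W_j,\Omega_{j+1},\dots,\Omega_n$ are mutually independent, and $W_1,\dots,W_j$ are uniform on their cubes.

Both statements hold for $j=0$. Assume them for $j-1$, and condition on $W_1,\dots,W_{j-1},\Omega_{j+1},\dots,\Omega_n$. This fixes all constraint functions except the $j$-th, and leaves the law of $\Omega_j$ unchanged.

The first step therefore applies. It shows that $W_j$ is conditionally uniform, and hence independent of the conditioning variables. It also shows that replacing $\hat q_j$ by $q_{j,U_j}$ almost surely preserves the solution. This proves both statements for $j$. The case $j=n$ is the theorem. ■

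**Corollary 4** *Under the hypotheses of Theorem 3, the following hold.*

*a) Almost surely $V_j(\hat x)\le U_j$ for all $j$. Hence*

$$\Pr\{V_j(\hat x)>\epsilon_j\}\le\Phi(m_j,r_j+1,\epsilon_j),$$

$$\Pr\{V_j(\hat x)\le\epsilon_j\text{ for all }j\}\ge\prod_{j=1}^n\big(1-\Phi(m_j,r_j+1,\epsilon_j)\big). \tag{11}$$

*b) If $b$ has an atomless conditional law given $a$ under $\mathbb P_j$, then $V_j(\hat x)=U_j$ whenever $\hat q_j(\hat x)=0$. If both conditions hold almost surely for every $j$, the violation probabilities are independent and both bounds in a) are equalities.*

*c) For every $j$ and $\eta>0$,*

$$\Pr\Big\{\sup_{t\in\mathbb R}\Big|\mathbb P_j\{g_j(\hat x,\delta)>t\}-\frac{\#\{i:g_j(\hat x,\delta_{j,i})>t\}}{m_j}\Big|>\eta\Big\}\le2e^{-2m_j\eta^2}.$$

**Proof** Item a) follows from (8). For the other items, put $G(t)=\mathbb P_j\{g_j(\hat x,\delta)>t\}$. In b), the residual has no atoms, so $U_j=G(\hat q_j(\hat x))$. In c), the number of residuals above $t$ lies between $\#\{i:W_{j,i}<G(t)\}$ and $\#\{i:W_{j,i}\le G(t)\}$. The supremum is thus at most the Kolmogorov statistic of $m_j$ independent uniform variables. This exceeds $\eta$ with probability at most $2e^{-2m_j\eta^2}$ (Massart (1990)). ■

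Equation (8) also settles optimality: the cost $c^\top\hat x$ is the optimal value of (1) at the levels $U$. Item c) shows that the training data describe the size of the violations as well as their frequency.

As an illustration, take $m_j=2000$, $r_j=50$ and $\epsilon_j=0.05$. The Chernoff bound gives $\Phi(2000,51,0.05)<2\cdot10^{-7}$, in every dimension. For $d=100$, expression (4) exceeds one.

### 3.2. A common sample for all constraints

Now let a scenario be a tuple $\delta=(\delta^1,\dots,\delta^n)$ with an arbitrary law $\mathbb P$ on $\prod_j\Delta_j$. Draw $m$ i.i.d. scenarios, and solve (3) using their $j$-th components in constraint $j$. The solution violates at most $r=\sum_jr_j$ scenarios. Its joint violation probability is

$$V(\hat x)=\mathbb P\{\delta:\max_jg_j(\hat x,\delta^j)>0\}.$$

**Theorem 5** *Suppose Assumptions 1 and 2 hold. Let $\zeta=r+\min(n,d)$ and $m\ge\zeta$. For every $\mathbb P$ and $\epsilon\in(0,1)$,*

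$$\mathbb P^m\{V(\hat x)>\epsilon\}\le\Phi(m,\zeta,\epsilon)\le\sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}. \tag{12}$$

*Suppose, in addition, that each additive term has an atomless law given all other components of the scenario. Then the gap in the first inequality is at most the probability that fewer than $\zeta$ scenarios are violated or active at $\hat x$.*

**Proof** See Appendix B. ■

The last expression in (12) is the bound of Romao et al. (2021). Here it holds for any $r$ and for the best removal that respects the quotas.

### 3.3. Programs that satisfy Assumption 2

Let $\mathcal G_j$ be the set of all subgradients of the functions $\phi_j(\cdot,a)$, over all points and all $a\in\mathcal A_j$. We write $\operatorname{cone}$ for the set of finite non-negative combinations.

**Proposition 3** *Let $\mathcal X=\mathbb R^d$ and let Assumption 1 hold. Suppose that*

$$-c\notin\operatorname{cone}\Big(\bigcup_{j\in I}\mathcal G_j\Big)\quad\text{whenever }|I|<d. \tag{13}$$

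*Then Assumption 2 holds, and $\hat q_j(\hat x)=0$ for at least $d$ indices $j$.*

**Proof** By Assumption 1, program (2) has a solution $x$ and a strictly feasible point. The optimality conditions and Carathéodory's theorem give $-c=\sum_iy_i\gamma_i$. Here $y_i>0$, and the $\gamma_i$ are linearly independent subgradients of active scenario constraints.

By (13), these scenarios come from at least $d$ different constraints. There are therefore exactly $d$ of them, with at most one in each $S_j$. Any $x'$ that satisfies these $d$ scenarios has $\gamma_i^\top(x'-x)\le0$ for all $i$. Hence $c^\top x'>c^\top x$ unless $x'=x$. So $x$ is unique and no other scenario is of support.

By Proposition 1, $\hat x$ solves the selection program formed by scenarios that attain the values $\hat q_j(\hat x)$. The argument above shows that at least $d$ of them are active. ■

When $n=d$, every constraint is thus active. With atomless additive terms as in Corollary 4b), (11) is then an equality.

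**Monotone programs.** Let $\mathcal X=\mathbb R^d$ and let $c$ have positive entries. Suppose that

$$\phi_j(x,a)=\psi_j(x,a)-x_{s(j)},$$

where every coordinate equals $s(j)$ for some $j$. Let $\psi_j(\cdot,a)$ be convex, non-decreasing and $\gamma$-Lipschitz in the maximum norm, with $\gamma<1$.

Fewer than $d$ constraints miss some coordinate. Their subgradients are non-negative in that coordinate, whereas $-c$ is negative there, so (13) holds. Assumption 1a) holds at large multiples of the all-ones vector. For 1b), let $K=\max_{j,a}|\psi_j(0,a)|$. If the smallest coordinate $\mu$ of a point of that set is negative, then $\mu\ge-K+\gamma\mu-t$. All coordinates are therefore bounded below, and $c^\top x\le t$ bounds them above.

This class includes the Bellman inequalities $x_s\ge R+\gamma x_{s'}$, where a scenario is a sampled reward and successor of a state-action pair. The uncertainty may be arbitrarily large. The laws in Theorem 3 depend neither on the number of states nor on the discount factor.

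**Linear programs.** Let $\mathcal X=\mathbb R^d$ and $\phi_j(x,a)=a^\top x$, so that $\mathcal G_j=\mathcal A_j$. Take nominal normals $\bar a_j$ such that $\bar a_j^\top v<0$ for some $v$ and all $j$. Suppose that $-c$ belongs to their cone, but not to the cone of any $d-1$ of them. The last requirement is dual non-degeneracy, which holds for almost every $c$.

Then Assumption 1 and (13) hold whenever each $\mathcal A_j$ lies in a small enough ball around $\bar a_j$, with no restriction on $b$.

- Assumption 1a) follows by moving along $v$.
- The vector $-c$ is a positive combination of $d$ independent normals, so $\max\{c^\top x,\max_j\bar a_j^\top x\}\ge\kappa\|x\|$ for some $\kappa>0$. This gives 1b) for radii below $\kappa$.
- If (13) failed for radii tending to zero, we would have $-c=\sum_{j\in I}y_ja_j$ with $|I|<d$, $y\ge0$ and $a_j\to\bar a_j$. Multiplying by $v$ shows that $y$ is bounded, and a limit contradicts dual non-degeneracy.

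Condition (13) is related to basis stability in interval linear programming (Rohn (1993)), but it allows the optimal basis to change with the data.

### 3.4. Programs without Assumption 2

**Theorem 6** *Suppose Assumption 1 holds, and that some instance of (2) has two support scenarios in $S_j$. Then there are distributions with the following property. For every $m_j$, with all quotas zero and the other independent samples large enough, some $\epsilon\in(0,1)$ satisfies*

$$\Pr\{V_j(\hat x)>\epsilon\}>\Phi(m_j,1,\epsilon)=(1-\epsilon)^{m_j},$$

*whichever minimiser is returned.*

*Consequently, under Assumption 1 and uniqueness of the solution of every instance of (2), the following are equivalent:*

*i) Assumption 2 holds;*

*ii) with zero quotas, $\Pr\{V_j(\hat x)>\epsilon\}\le(1-\epsilon)^{m_j}$ for all $j$, $\epsilon$, distributions and sample sizes;*

*iii) the conclusions of Theorem 3 hold for all distributions, sample sizes and quotas.*

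**Proof** Let each $\mathbb P_k$ be uniform on $S_k$, and put $N=|S_j|$. The $j$-th sample misses at least one of the two support scenarios with probability

$$2(1-1/N)^{m_j}-(1-2/N)^{m_j}>(1-1/N)^{m_j}.$$

Suppose this happens and every scenario of the other constraints is sampled. Then $\hat x$ costs less than the solution of the given instance. It must violate an element of $S_j$, so $V_j(\hat x)\ge1/N$. Choose $\epsilon$ slightly below $1/N$, and then take the other samples large enough.

This proves the first claim, and hence that ii) implies i). Theorem 3 shows that i) implies iii), and (8) shows that iii) implies ii). ■

**Remark 7** For linear programs with $\mathcal X=\mathbb R^d$ and $c\ne0$, condition (13) is sharp up to the boundaries of the sets $\mathcal A_j$. Suppose $-c=\sum_{j\in I}y_ja_j$ with $|I|<d$, $y\ge0$ and $a_j\in\operatorname{int}\mathcal A_j$. We may assume that the $a_j$ are independent and that $y>0$. Replace one $a_k$ by the two normals $a_k\pm e$, where $e$ is small and outside the span of the $a_j$. Give these $|I|+1$ scenarios $b=0$, and give each remaining constraint one scenario with $b=1$.

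The origin is optimal. Deleting either of $a_k\pm e$ leaves $c$ outside the span of the active normals, and so lowers the cost. Both are of support, and Theorem 6 applies under Assumption 1.

One might expect that allowing two support scenarios would cost only a constant factor. It can instead cost a factor of order $d$.

**Proposition 4** *For every $k\geq1$, there is a linear program in $d=2k+1$ variables, with constraints $0,\dots,k$, that satisfies Assumption 1 and has the following properties.*

*a) Every instance of (2) has a unique solution. Constraint $0$ has at most one support scenario, and every other constraint has at most two.*

*b) For suitable distributions and quotas with $r_0=0$, the solution of (3) satisfies $V_0(\hat x)\ge1-m_0/k$ with probability tending to one as $m_1,\dots,m_k\to\infty$.*

**Proof** Take $w\in[0,1]^k$, $t\in\mathbb R^k$ and $s\in\mathbb R$, with cost

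$$s+3\sum_it_i-\frac1{2k}\sum_iw_i .$$

Constraint $0$ has $\phi_0=w_a-s$, where $a\in\{1,\dots,k\}$. Constraint $i\geq 1$ has two types of scenario, $\phi_i=w_i-t_i$ and $\phi_i=1-w_i-t_i$. Assumption 1 is immediate.

In (2), eliminate $s$ and $t$. Each $t_i$ becomes a convex function of $w_i$ with slopes $\pm1$. The remaining terms are $3/2$-Lipschitz in the $\ell_1$ norm. Hence $w_i$ is uniquely determined by $S_i$, regardless of $S_0$. Only the largest residual of constraint $0$ can be of support. In constraint $i$, only the tightest scenario of each type can be of support. This proves a).

For b), let $b=0$, let the parameters be uniform, and take $r_i=m_i-1$ for $i\ge1$. With probability tending to one, each of these samples contains both types. Its constraint in (3) is then $t_i\ge\min(w_i,1-w_i)$. By the same Lipschitz bound, an optimal $w$ belongs to $\{0,1\}^k$.

If $w_a=1$ for some index $a$ sampled in constraint $0$, the cost is at least $1/2$. The optimum therefore sets $w_a=0$ at sampled indices, $w_a=1$ elsewhere, and $s=0$. It violates constraint $0$ at every unsampled index. ■

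Constraint $0$ never has two support scenarios, yet its guarantee is destroyed by discarding in the other constraints. Theorem 3 therefore cannot be obtained by counting the support scenarios of one constraint alone.

## 4. Conclusion

Within the regular convex programs of Assumption 1 that have unique solutions, we have characterised those in which optimal discarding obeys the one-variable laws for every distribution. They are the programs with at most one support scenario per constraint. With independent samples, their training residuals are exactly calibrated, and their solution is a chance-constrained optimum at known random levels. With a common sample, the joint bound needs neither a combinatorial factor nor rounding of the number of discards.

The results require quotas fixed before sampling, and they do not cover optimising the allocation of the quotas. The per-constraint laws require independent samples. We also have no polynomial bound on the number of stages in Remark 2.

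## Appendix A. Proof of Proposition 1

We begin with three consequences of the assumptions.

First, comparing with the origin gives a constant $K$ such that

$$\min_a\phi_j(y,a)-K\le h_j(y)\le\max_a\phi_j(y,a)+K\quad\text{for all }y.$$

By Assumption 1, program (5) is feasible and has compact sublevel sets. It therefore has a global minimiser.

Second, the value of any instance of (2) equals that of a selection program contained in it. Indeed, a set $S_j$ with at least two elements contains a scenario that is not of support. We may delete it and repeat.

Third, the value of a selection program is upper semicontinuous in its scenarios. Mix its solution with a strictly feasible point, which exists by Assumption 1a). This gives strictly feasible points of nearly optimal cost, and they remain feasible for nearby scenarios.

Now let $x$ be any local minimiser of (5), and put $v_j=h_j(x)\le0$. For $a\in\mathcal A_j$, define

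$$\delta_j(a)=\big(a,\ \phi_j(x,a)-v_j\big),\qquad\text{so that}\quad g_j(y,\delta_j(a))=v_j+\phi_j(y,a)-\phi_j(x,a).$$

For $\mathbf a\in\prod_j\mathcal A_j$, let $J(\mathbf a)$ be the value of the selection program with scenarios $\delta_j(a_j)$. The point $x$ is feasible for it, so $J(\mathbf a)\le c^\top x$.

**First step: $x$ solves one of these selection programs.** Enforcing all scenarios $\delta_j(a)$ gives the convex set

$$\mathcal K=\{y\in\mathcal X:v_j+\rho_j(x,y)\le0\text{ for all }j\}.$$

It contains $x$ and lies in the feasible set of (5). Hence $x$ minimises the cost over $\mathcal K$ locally and, by convexity, globally.

By upper semicontinuity, $J$ attains its maximum $J^\star$. Take any finite family of the scenarios $\delta_j(a)$ that contains at least one for each $j$. By the second observation, some point of $\mathcal X$ satisfies this family and costs at most $J^\star$. Such points form a compact set, by Assumption 1b).

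The finite intersection property gives a point of $\mathcal K$ that costs at most $J^\star$. Therefore $J^\star=c^\top x$.

**Second step: $x$ solves all of them.** Suppose $x$ solves the program for $\mathbf a$, and let $\mathbf a'$ differ from $\mathbf a$ only in coordinate $j$.

If $v_j<0$, the $j$-th constraint is inactive at $x$. By convexity, $x$ remains optimal when it is deleted. Since $x$ satisfies its replacement, $x$ solves the program for $\mathbf a'$.

If $v_j=0$, let $\delta'_\eta=(a'_j,\phi_j(x,a'_j)-\eta)$ with $\eta>0$. The unique solution $x$ of the program for $\mathbf a$ violates $\delta'_\eta$. Adding this scenario therefore raises the value, and $\delta'_\eta$ is of support in the enlarged program.

By Assumption 2, $\delta_j(a_j)$ is then not of support. Deleting it leaves a selection program with value above $c^\top x$. Letting $\eta\downarrow0$, upper semicontinuity gives $J(\mathbf a')\ge c^\top x$. Thus $x$ solves the program for $\mathbf a'$. Changing one coordinate at a time proves the claim.

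**Third step: a global certificate.** Let $y\in\mathcal X\setminus\{x\}$ satisfy $c^\top y\le c^\top x$. We claim that some $j$ with $v_j=0$ satisfies

$$\phi_j(y,a)>\phi_j(x,a)\quad\text{for all }a\in\mathcal A_j. \tag{14}$$

Otherwise, for each such $j$, choose $a_j$ with $\phi_j(y,a_j)\le\phi_j(x,a_j)$. Choose the other $a_j$ arbitrarily. Points near $x$ on the segment from $x$ to $y$ are feasible for this selection program. This follows from convexity when $v_j=0$, and from continuity when $v_j<0$. They cost no more than $x$, which contradicts the second step and uniqueness.

By compactness, (14) gives $\rho_j(y,x)<0$. For any $h'$ as in the proposition,

$$h'_j(y)\ge h'_j(x)-\rho_j(y,x)>0.$$

Hence $y$ is infeasible for $h'$, whereas $x$ is feasible. So $x$ is the unique global minimiser for $h'$. Taking $h'=h$ shows that every local minimiser of (5) is its unique global minimiser. ■

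## Appendix B. Proof of Theorem 5

We use the unique compression argument of Margellos et al. (2015), with padding by labels as in Calafiore (2010) and Romao et al. (2021).

**First step: atomless additive terms.** Assume the additional hypothesis of the theorem. We claim that almost surely at most $\min(n,d)$ pairs of a constraint and a sampled scenario are active at $\hat x$.

By Proposition 1, $\hat x$ solves one of the finitely many selection programs formed from sampled components. Fix one such program. Any component outside it is almost surely inactive at its solution, since its additive term is conditionally atomless.

Suppose that a component inside it is active but not of support. Increasing its additive term leaves the solution unchanged and makes it inactive. Given the other data, this situation therefore occurs for at most one value of that term, and has probability zero.

Thus all active components are almost surely of support. There are at most $n$ of them. There are also at most $d$, because a solvable convex program in $d$ variables has at most $d$ support constraints (Calafiore and Campi (2005)). This proves the claim.

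Attach an independent uniform label $\xi$ to each scenario. For a labelled sample $T$ of size at least $\zeta$, let $x_T$ solve (3) on $T$. Let $C(T)$ consist of its scenarios with $\max_jg_j(x_T,\delta^j)\ge0$. By the claim, the full sample $S$ almost surely satisfies $|C(S)|\le\zeta$.

For $|T|=\zeta$, let $\tau(T)$ be the largest label in $T\setminus C(T)$, or zero if that set is empty. Define

$$\mathcal B(T)=\{(\delta,\xi):\max_jg_j(x_T,\delta^j)<0,\ \xi>\tau(T)\}.$$

Almost surely, exactly one $\zeta$-element subsample $T$ satisfies $S\setminus T\subset\mathcal B(T)$.

*Existence.* Let $T$ consist of $C(S)$ and the $\zeta-|C(S)|$ other scenarios with the smallest labels. Deleting strictly satisfied scenarios keeps $x_S$ feasible. It also preserves each equality $\hat q_j(x_S)=0$. Proposition 1 gives $x_T=x_S$, and hence $S\setminus T\subset\mathcal B(T)$.

*Uniqueness.* Suppose $S\setminus T\subset\mathcal B(T)$. Adding the strictly satisfied scenarios of $S\setminus T$ likewise preserves feasibility and the active constraints, so $x_S=x_T$. Therefore $T$ contains $C(S)$, and its other elements have the smallest remaining labels.

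Let $p(T)$ be the probability of $\mathcal B(T)$. For a sample $T$ of $\zeta$ independent labelled scenarios, existence and uniqueness give

$$\binom m\zeta\,\mathbb E\,p(T)^{m-\zeta}=1\quad\text{for every }m\ge\zeta .$$

These moments determine the law on $[0,1]$: the variable $1-p(T)$ has density $\zeta\alpha^{\zeta-1}$. For the unique subsample $T^\star$ of $S$, we obtain

$$\Pr\{1-p(T^\star)>\epsilon\}=\binom m\zeta\int_\epsilon^1(1-\alpha)^{m-\zeta}\zeta\alpha^{\zeta-1}\,d\alpha=\Phi(m,\zeta,\epsilon).$$

Since $x_{T^\star}=\hat x$, we have $V(\hat x)\le1-p(T^\star)$. Equality holds when $|C(S)|=\zeta$, because then $\tau(T^\star)=0$ and the residuals have no atoms. This proves both claims under the additional hypothesis.

**Second step: arbitrary distributions.** Add $\eta$ times an independent uniform variable on $(0,1)$ to every additive term. Let $\hat x_\eta$ be the resulting solution, and let $V_\eta$ be its violation probability under the perturbed law. The first step applies to $V_\eta$.

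The perturbation relaxes each constraint by at most $\eta$. Hence $c^\top\hat x_\eta\le c^\top\hat x$ and $\hat q_j(\hat x_\eta)\le\eta$ for all $j$. Along a sequence $\eta\downarrow0$, these points are bounded by Assumption 1b). Every limit point solves (3), so $\hat x_\eta\to\hat x$.

Moreover,

$$V_\eta\ge\mathbb P\{\max_jg_j(\hat x_\eta,\delta^j)>\eta\}.$$

Fatou's lemma gives $\liminf V_\eta\ge V(\hat x)$. A second application gives

$$\Pr\{V(\hat x)>\epsilon\}\le\liminf_{\eta\downarrow0}\Pr\{V_\eta>\epsilon\}\le\Phi(m,\zeta,\epsilon).\qquad\blacksquare$$

## References

Alekh Agarwal, Sham Kakade, and Lin F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In *Conference on Learning Theory*, 2020.

Imre Bárány, Alfredo Hubard, and Jesús Jerónimo. Slicing convex sets and measures by a hyperplane. *Discrete & Computational Geometry*, 39:67–75, 2008.

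Giuseppe Calafiore. Random convex programs. *SIAM Journal on Optimization*, 20(6):3427–3464, 2010.

Giuseppe Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026a.

Giuseppe Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026b.

Giuseppe Calafiore and Marco Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 102(1):25–46, 2005.

Marco Campi and Simone Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

Marco Campi and Simone Garatti. A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *Journal of Optimization Theory and Applications*, 148:257–280, 2011.

Mark Cannon. Chance-constrained optimization with tight confidence bounds. *SIAM Journal on Optimization*, 28(4), 2018.

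Algo Carè, Simone Garatti, and Marco Campi. Scenario min-max optimization and the risk of empirical costs. *SIAM Journal on Optimization*, 25(4):2061–2080, 2015.

Simone Garatti, Alessandro Falsone, Lucrezia Manieri, Algo Carè, Marco Campi, and Maria Prandini. Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553, 2026.

Bernd Gärtner, Walter D. Morris, and Leo Rüst. Unique sink orientations of grids. *Algorithmica*, 51:200–235, 2008.

Kostas Margellos, Maria Prandini, and John Lygeros. On the connection between compression learning and scenario based single-stage and cascading optimization problems. *IEEE Transactions on Automatic Control*, 60(10):2716–2721, 2015.

Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

R. Tyrrell Rockafellar and Roger J.-B. Wets. *Variational Analysis*. Springer, 1998.

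Jiří Rohn. Stability of the optimal basis of a linear program under uncertainty. *Operations Research Letters*, 13:9–12, 1993.

Licio Romao, Kostas Margellos, and Antonis Papachristodoulou. Tight sampling and discarding bounds for scenario programs with an arbitrary number of removed samples. In *Learning for Dynamics and Control*, PMLR 144:312–323, 2021.

Licio Romao, Antonis Papachristodoulou, and Kostas Margellos. On the exact feasibility of convex scenario programs with discarded constraints. *IEEE Transactions on Automatic Control*, 68(4):1986–2001, 2023.

Peter Rousseeuw and Katrien Van Driessen. A fast algorithm for the minimum covariance determinant estimator. *Technometrics*, 41(3):212–223, 1999.

Ludger Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139:3921–3927, 2009.

Georg Schildbach, Lorenzo Fagiano, and Manfred Morari. Randomized solutions to convex programs with multiple chance constraints. *SIAM Journal on Optimization*, 23(4):2479–2501, 2013.

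William Steiger and Jihui Zhao. Generalized ham-sandwich cuts. *Discrete & Computational Geometry*, 44:535–545, 2010.

Yunzong Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.

Xiaojing Zhang, Sergio Grammatico, Georg Schildbach, Paul Goulart, and John Lygeros. On the sample size of random convex programs with structured dependence on the uncertainty. *Automatica*, 60:182–188, 2015.
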